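\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\chop}{{}^{\frown}}
\newcommand{\s}{\diamond}
\newcommand{\eps}{\varepsilon}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\stf}{\mathit{stf}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\both}{\dashv\vdash}
\newcommand{\rn}[1]{\texttt{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Mon}{\mathit{Mon}}
\newcommand{\Cnt}{\mathit{Cnt}}
\newcommand{\Rest}{\mathit{Rest}}

\begin{document}

\title{A Complete Calculus for Trace Equivalence of Deterministic Pushdown Programs, and Why It Needs Conjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Complete Calculus for Trace Equivalence of Pushdown Programs}
\institute{}
\maketitle

\begin{abstract}
Trace formulas with chop and least fixed points describe the finite traces of recursive programs exactly. Comparing two such formulas by fixed point induction is difficult when their recursions are out of step, and existing synchronization rules cover only special cases. We consider deterministic recursive programs over a finite alphabet of uninterpreted steps whose procedures return values from finite sets. They correspond to deterministic pushdown automata. We give a finite sequent calculus whose only induction rule is fixed point induction with a trace formula as invariant, and we prove that it derives every valid trace equivalence between such programs. It uses no oracle, no auxiliary state and no circular proofs. The derivations use conjunction, although the formulas of the programs contain none. We prove that this is unavoidable in the calculus: one explicit equivalence has no conjunction-free derivation, however its fixed point formulas are written, even when rules for unique fixed points, Kleene star and synchronization are added.
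\end{abstract}

\section{Introduction}

Fixed point induction is the standard way to reason about recursion. For programs with loops it is known to be enough at the propositional level: the $\mu$-calculus of de~Bakker and Scott is complete for regular procedures over uninterpreted actions \cite{deBakker}. With general recursion, programs denote context-free languages. Their equivalence is not recursively enumerable, so complete systems are infinitary \cite{GHK,DasDe}.

Trace-based deductive verification meets this problem directly. Gurov \& H\"ahnle \cite{GH} assign to each program $S$ of a recursive language \texttt{Rec} a \emph{strongest trace formula} $\stf(S)$, which reduces verification to implication between trace formulas. Heidler \& H\"ahnle \cite{HH} give a sound calculus for such implications. One of the obstacles to completeness that they identify is \emph{synchronization}: an induction tends to fail when the two formulas recurse at different places of the trace. Their calculus realigns formulas built from a single relation, and they ask how far this can be generalized.

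Undecidability limits the possible answers, but it leaves an important case open. Programs like those of \texttt{Rec} are \emph{deterministic}. Trace inclusion between deterministic recursive programs over uninterpreted steps is still undecidable \cite{Friedman}, but trace \emph{equivalence} is decidable, by S\'enizergues' theorem on deterministic pushdown automata \cite{Sen}. The proofs of that theorem use deduction systems made for the purpose, with circular or level-indexed judgments. This leads to our question: Can ordinary fixed point induction prove every such equivalence, no matter how differently the two programs organize their recursion?

We show that the answer depends on conjunction, the one connective of the trace logic that does not combine programs into a program.
\begin{enumerate}
\item We give a finite calculus whose only induction rule is that of \cite{HH}, with a trace formula in place of a state predicate as invariant (Section~\ref{sec:calculus}). A general synchronization principle is \emph{derivable} in it (Theorem~\ref{th:sync}).
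\item The calculus is \emph{complete} for trace equivalence of deterministic pushdown programs over uninterpreted steps (Theorem~\ref{th:complete}). It remains complete for equivalence outside a regular set of traces, given by a finite automaton (Theorem~\ref{th:regular}). This covers \texttt{Rec} with uninterpreted tests and assignments.
\item Without conjunction the calculus is \emph{incomplete} for the same programs (Theorem~\ref{th:incomplete}). We give four deterministic context-free languages with $L_{10}\cup L_{11}=L_{00}\cup L_{01}$ such that this equation is underivable for \emph{every} choice of conjunction-free formulas for them. All context-free cut formulas are allowed.
\end{enumerate}
The completeness proof combines the first item with the combinatorial core of the decidability theorem. That core (Theorem~\ref{th:basis}) is due to S\'enizergues. We include a proof, following Jan\v{c}ar \cite{Jancar}, because we need it in a specific form.

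Sections~\ref{sec:programs} and~\ref{sec:formulas} define programs and trace formulas. Section~\ref{sec:calculus} presents the calculus, Section~\ref{sec:complete} its completeness, and Section~\ref{sec:conj} the role of conjunction. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions. The longer proofs are in the appendices.

\section{Pushdown Programs}
\label{sec:programs}

Fix a finite nonempty alphabet $\Sigma$ of \emph{steps}. We write programs as terms. The term $A(E_1,\dots,E_m)$ calls procedure $A$ and continues with $E_i$ if $A$ returns its $i$-th value. Variables are \emph{exits}.

\begin{definition}[Pushdown Program]
A \emph{procedure table} consists of finitely many procedure names $A$, each with an arity $m\geq 0$, and of exactly one rule
$$A(x_1,\dots,x_m)\xrightarrow{a}E$$
for each $A$ and each $a\in\Sigma$. Here $E$ is a finite term over the procedure names and $x_1,\dots,x_m$. Every table contains a constant $\Omega$ with $\Omega\xrightarrow{a}\Omega$, and rules that we do not display lead to $\Omega$. A \emph{(deterministic pushdown) program} is a finite term over a procedure table.
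\end{definition}

In proofs we also use infinite terms with finitely many distinct subterms, and \emph{term} includes these. The \emph{size} of a term is its number of distinct subterms.

If $A(\vec x)\xrightarrow{a}E$ is a rule and $\sigma$ a substitution, let $\partial_a(A(\vec x)\sigma)=E\sigma$. Variables have no derivatives. Iteration gives a partial operation $\partial_w$ for $w\in\Sigma^*$.

\begin{definition}[Equivalence]
The \emph{language} of a term $E$ at exit $x$ is $L_x(E)=\{w\mid\partial_wE=x\}$. We write $E\sim F$ if $L_x(E)=L_x(F)$ for all $x$.
\end{definition}

Three facts are immediate. A variable is equivalent only to itself. If $E\sim F$ and $\partial_wE$ is defined, then $\partial_wF$ is defined and equivalent to it. Finally,
\begin{equation}\label{eq:lang}
L_x(E\sigma)=\textstyle\bigcup_y L_y(E)\,L_x(y\sigma)\enspace.
\end{equation}
Procedure tables are the deterministic first-order grammars of \cite{Jancar}. Every deterministic context-free language, followed by an end marker, has the form $L_x(E)$.

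\begin{example}\label{ex:monitor}
A \emph{block} is a word over $\{0,1,c\}$. For $d\in\{0,1\}$, it \emph{passes test $d$} if none of its prefixes contains more letters $c$ than letters $d$. \emph{Documents} are given by
$$t::=\#z\#\ \mid\ \mathtt{(}\,t\,\mathtt{)}\ \mid\ \mathtt{[}\,t\,t\,\mathtt{]}\qquad(z\text{ a block}).$$
A \emph{monitor} reads a document from left to right. In mode $d$ it applies test $d$ to the next block. It keeps its mode if the block passes, and switches to $1-d$ otherwise. At the end it returns its mode. With $C_\beta\vec x$ short for $C_\beta(x_0),C_\beta(x_1)$, its rules are
\begin{align*}
\Mon_d(x_0,x_1)&\xrightarrow{\mathtt{(}}\Mon_d(C_{\mathtt{)}}\vec x) &
\Cnt_d(x,y)&\xrightarrow{d}\Cnt_d(x,\Cnt_d(x,y))\\
\Mon_d(x_0,x_1)&\xrightarrow{\mathtt{[}}\Mon_d(\Mon_0(C_{\mathtt{]}}\vec x),\Mon_1(C_{\mathtt{]}}\vec x)) &
\Cnt_d(x,y)&\xrightarrow{1-d}\Cnt_d(x,y)\\
\Mon_d(x_0,x_1)&\xrightarrow{\#}\Cnt_d(x_d,\Rest(x_{1-d})) &
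\Cnt_d(x,y)&\xrightarrow{c}y\\
C_\beta(x)&\xrightarrow{\beta}x\quad(\beta\text{ a closing bracket}) &
\Cnt_d(x,y)&\xrightarrow{\#}x\\
\Rest(x)&\xrightarrow{0,1,c}\Rest(x) &
\Rest(x)&\xrightarrow{\#}x
\end{align*}
Let $L_{de}=L_{x_e}(\Mon_d(x_0,x_1))$, the set of documents that lead from mode $d$ to mode $e$. If the result is ignored, the initial mode is irrelevant: $\Mon_1(x,x)\sim\Mon_0(x,x)$.
\end{example}

\section{Trace Formulas}
\label{sec:formulas}

We use the trace logic of \cite{GH,HH} with the steps as its binary relations. We add a constant $\eps$ for one-state traces and omit state predicates, since the guards of a program can be made part of its steps (Example~\ref{ex:rec}).

\begin{definition}[Trace Formula Syntax]
With $a\in\Sigma$ and recursion variables $X$, \emph{trace formulas} are given by
$$\Phi::=\false\mid\eps\mid a\mid X\mid\Phi\land\Phi\mid\Phi\lor\Phi\mid\Phi\chop\Phi\mid\mu X.\Phi\enspace.$$
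\end{definition}

Chop binds strongest, and we mostly write it as juxtaposition. Bound variables are renamed freely. In formulas, $\Sigma$ is the disjunction of all steps, an empty disjunction is $\false$, and $\true$ abbreviates $\mu X.(\eps\lor\Sigma X)$.

\begin{definition}[Trace Formula Semantics]
An \emph{interpretation} is a set $\mathit{State}$ with a partition of $\mathit{State}^2$ into possibly empty relations indexed by $\Sigma$. Under a valuation $\mathbb V$ of the recursion variables, a formula denotes a set $\sem{\Phi}_{\mathbb V}\subseteq\mathit{State}^+$. A step denotes the two-state traces in its relation, $\eps$ all one-state traces, and $\false$ the empty set. The connectives $\land,\lor,\mu$ are intersection, union and least fixed point. Chop joins two traces that share their last and first state, respectively.
\end{definition}

Every trace spells a word over $\Sigma$. A closed formula $\Phi$ also defines a language $L(\Phi)\subseteq\Sigma^*$, with chop read as concatenation, and $\sem\Phi$ consists of the traces whose word is in $L(\Phi)$. If $\mathit{State}=\Sigma$ and $a$ denotes $\Sigma\times\{a\}$, then every word is spelled. So $\Phi$ implies $\Psi$ in all interpretations iff $L(\Phi)\subseteq L(\Psi)$.

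\begin{definition}[Strongest Trace Formula]\label{def:stf}
The formulas $\stf_x(E)$ for programs $E$, and $\Phi_A^i$ for procedures $A$ and argument positions $i$, are defined by
\begin{gather}
\begin{gathered}
\stf_x(x)=\eps,\qquad\stf_x(y)=\false\quad(y\neq x),\\
\stf_x(A(E_1,\dots,E_m))=\textstyle\bigvee_i\Phi_A^i\chop\stf_x(E_i),
\end{gathered}\label{eq:term}\\
\Phi_A^i=\textstyle\bigvee_a a\chop\stf_{x_i}(\partial_aA(\vec x))\enspace.\label{eq:proc}
\end{gather}
Here \eqref{eq:term} is a recursion on $E$, and \eqref{eq:proc} is a finite system of equations for the $\Phi_A^i$. It is solved by nested $\mu$-formulas, eliminating one unknown at a time \cite{Bekic}.
\end{definition}

These formulas are closed and contain no conjunction. By \eqref{eq:lang} and induction on the length of words, $L(\stf_x(E))=L_x(E)$.

\section{A Proof Calculus with Trace Invariants}
\label{sec:calculus}

\subsection{Sequents}

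\begin{definition}[Sequents and Validity]
A \emph{sequent} has the form $\xi\s\Phi\vdash\Psi$, where $\xi$ is a finite set of \emph{assumptions} $\Phi'\sqsubseteq\Psi'$. It is \emph{valid} if $\sem\Phi_{\mathbb V}\subseteq\sem\Psi_{\mathbb V}$ for all interpretations and valuations under which the assumptions hold as inclusions.
\end{definition}

The constraint $(X|_I,\Psi)$ of \cite{HH} is the assumption $X\land I\sqsubseteq\Psi$. We omit $\xi$ when it is empty, and in rules that leave it unchanged.

\subsection{Base Rules}

\begin{figure}[t]
\begin{gather*}
\rn{CLOSE}\ \ \Phi\vdash\Phi\qquad
\rn{HYP}\ \ \xi,\Phi\sqsubseteq\Psi\s\Phi\vdash\Psi\qquad
\rn{CUT}\ \frac{\Phi\vdash\Theta\quad\Theta\vdash\Psi}{\Phi\vdash\Psi}\\[3pt]
\rn{FALSE}\ \ \false\vdash\Psi\qquad
\rn{TRUE}\ \ \Phi\vdash\mu X.(\eps\lor\Sigma X)\qquad
\rn{UNF}\ \ \mu X.\Phi\both\Phi[\mu X.\Phi/X]\\[3pt]
\lor\rn{R}\ \ \Phi_i\vdash\Phi_1\lor\Phi_2\qquad
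\lor\rn{L}\ \frac{\Phi_1\vdash\Psi\quad\Phi_2\vdash\Psi}{\Phi_1\lor\Phi_2\vdash\Psi}\\[3pt]
\land\rn{L}\ \ \Phi_1\land\Phi_2\vdash\Phi_i\qquad
\land\rn{R}\ \frac{\Phi\vdash\Psi_1\quad\Phi\vdash\Psi_2}{\Phi\vdash\Psi_1\land\Psi_2}\\[3pt]
\rn{DIST}\ \ \Phi\land(\Psi_1\lor\Psi_2)\vdash(\Phi\land\Psi_1)\lor(\Phi\land\Psi_2)\\[7pt]
\rn{CHOP}\ \frac{\Phi_1\vdash\Psi_1\quad\Phi_2\vdash\Psi_2}{\Phi_1\Phi_2\vdash\Psi_1\Psi_2}\qquad
\rn{ASSOC}\ \ (\Phi_1\Phi_2)\Phi_3\both\Phi_1(\Phi_2\Phi_3)\\[3pt]
\rn{UNIT}\ \ \eps\,\Phi\both\Phi\qquad
\rn{ZERO}\ \ \false\,\Phi\vdash\false\qquad
\rn{CH-}{\lor}\ \ (\Phi_1\lor\Phi_2)\Psi\vdash\Phi_1\Psi\lor\Phi_2\Psi\\[7pt]
\rn{STEP}\quad a\Phi\land a\Psi\vdash a(\Phi\land\Psi)\qquad
a\Phi\land b\Psi\vdash\false\ \ (a\neq b)\qquad
\eps\land a\Phi\vdash\false\\[3pt]
\rn{INV}\ \frac{I\vdash\eps\lor\Sigma I}{I\land\Phi\Psi\vdash\Phi(I\land\Psi)}
\end{gather*}
\caption{Base rules. Each rule is also available in its \emph{mirrored} form, where the arguments of every displayed chop are exchanged.}
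\label{fig:base}
\end{figure}

\paragraph{Rules for Connectives (Figure~\ref{fig:base}).}
The rules up to $\rn{CH-}{\lor}$ say that formulas form a distributive lattice and a semiring, and that $\mu X.\Phi$ is a fixed point. Rule \rn{TRUE} says that every trace is a finite sequence of steps. Cut formulas are unrestricted.

\paragraph{Rules for Conjunction and Chop (Figure~\ref{fig:base}).}
Chop does not distribute over conjunction in general, as is pointed out in \cite{HH}. The axioms \rn{STEP} give the case of a single step, where the chop point is unique. Rule \rn{INV} carries an invariant across a chop, provided that it survives the removal of one step. It is a negation-free form of a standard axiom of Interval Temporal Logic \cite{Mosz}.

\subsection{Fixed Point Induction}

The only induction rule is
$$\rn{FPI}\ \frac{\xi,\,X\land I\sqsubseteq\Psi\ \s\ \Phi\land I\vdash\Psi}{\xi\ \s\ (\mu X.\Phi)\land I\vdash\Psi}\qquad X\text{ not free in }\xi,I,\Psi,$$
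where the invariant $I$ may be omitted. Rule \rn{FPI-ALT} of \cite{HH} has this shape with a state predicate $I$. We allow any trace formula.

\begin{theorem}[Soundness]
Every derivable sequent is valid.
\end{theorem}

\begin{proof}
For \rn{FPI}, assign to $X$ the set $\gamma$ of traces that satisfy $\Psi$ or violate $I$. All assumptions of the premise then hold, so the premise says that $\gamma$ is a pre-fixed point of $\Phi$. Hence $\gamma$ contains the least one. The premise of \rn{INV} implies that $I$ is closed under suffixes. Rules \rn{STEP} and \rn{TRUE} hold because the steps partition $\mathit{State}^2$. The other rules are immediate.\qed
\end{proof}

From now on, $\Phi\leq\Psi$ means that $\xi\s\Phi\vdash\Psi$ is \emph{derivable} for the current $\xi$, and $\equiv$ means derivability in both directions. Derivability is preserved when assumptions are added. Substitution into a formula is monotone for $\leq$, by induction on that formula, using \rn{FPI} and \rn{UNF} for $\mu$. This yields Park's rule
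$$\rn{PARK}\quad\text{if }\Phi[\Psi/X]\leq\Psi\text{, then }\mu X.\Phi\leq\Psi\enspace.$$
By \rn{UNF}, the nested $\mu$-formulas that solve a system of equations satisfy it up to $\equiv$. In particular \eqref{eq:proc} holds up to $\equiv$. This is all we use about the $\Phi_A^i$, so we may extend a procedure table without changing the formulas of its old procedures.

A first use of conjunction is that one induction can maintain several invariants.

\begin{lemma}[Simultaneous Invariants]\label{lem:multi}
Given $(I_1,\Psi_1),\dots,(I_n,\Psi_n)$, say that $Z$ \emph{meets} $k$ if $Z\land I_k\leq\Psi_k$. Suppose that, under every extension of $\xi$, $\Phi[Z/X]$ meets $1,\dots,n$ whenever $Z$ does. Then $\mu X.\Phi$ meets $1,\dots,n$ under $\xi$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $\xi$ and $\Phi$. The case $n=0$ is empty. Otherwise it suffices, by symmetry, to show that $\mu X.\Phi$ meets $n$. With $X,Y$ fresh for $\xi$ and the given pairs, let
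$$G=\mu Y.\Phi[X\land Y/X]\qquad\text{and}\qquad M=\mu X.G\enspace.$$
Then $M\equiv G[M/X]\equiv\Phi[M\land G[M/X]/X]\equiv\Phi[M/X]$, so $\mu X.\Phi\leq M$. We show by \rn{FPI} that $M$ meets $n$. Add the assumption that $X$ meets $n$. If $Z$ meets $1,\dots,n-1$, then $X\land Z$ meets $1,\dots,n$, and so does $\Phi[X\land Z/X]$. By the induction hypothesis, $G$ meets $1,\dots,n-1$. Taking $Z=G$ shows that $G\equiv\Phi[X\land G/X]$ meets $n$, which is the premise of \rn{FPI}.\qed
\end{proof}

\section{Completeness}
\label{sec:complete}

\subsection{Synchronization}

We do not try to align the recursion of one program with that of the other. We perform induction on a third formula, which does not depend on the programs. Its induction hypothesis says that the desired equations hold on \emph{all subtraces} of the remaining trace. They can then be used in both directions, under any chop, and any number of times.

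\begin{definition}[Hereditary Formula]
A formula $H$ is \emph{hereditary} if $H\land\Phi\Psi\leq(H\land\Phi)(H\land\Psi)$ for all $\Phi,\Psi$, without assumptions. We write $\Phi\equiv_H\Psi$ for $H\land\Phi\equiv H\land\Psi$.
\end{definition}

For hereditary $H$, the relation $\equiv_H$ is a congruence for disjunction and chop. The formula $\true$ is hereditary, and so is the conjunction of two hereditary formulas. The statement that all subtraces satisfy $Z$ is expressible without negation:
$$\Box Z=\mu Y.\bigl(Z\land(\eps\lor(\Sigma Y\land Y\Sigma))\bigr)\qquad(Y\text{ not free in }Z).$$

\begin{lemma}[Subtraces]\label{lem:box}
Each $\Box Z$ is hereditary, and $\Box Z\leq Z$. Moreover, $\true\leq W$ for $W=\mu X.(\eps\lor\Sigma\,\Box X)$.
\end{lemma}

\begin{proof}
Unfolding $H=\Box Z$ gives $H\leq Z$, $H\leq\eps\lor\Sigma H$ and $H\leq\eps\lor H\Sigma$. By \rn{INV} and its mirror, $H\land\Phi\Psi\leq H\land\Phi(H\land\Psi)\leq(H\land\Phi)(H\land\Psi)$.

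Let $V=\mu Y.(\eps\lor(\Sigma Y\land Y\Sigma))$. We first show $\Sigma V\leq V\Sigma$. By the mirror of \rn{TRUE}, it suffices to apply \rn{FPI} to $\mu X.(\eps\lor X\Sigma)$ with invariant $\Sigma V$. So assume $X\land\Sigma V\sqsubseteq V\Sigma$. We have $\eps\land\Sigma V\leq\false$. From $V\leq\eps\lor V\Sigma$ we get $\Sigma V\leq(\eps\lor\Sigma V)\Sigma$. The mirror of \rn{STEP} and the assumption now give
$$X\Sigma\land\Sigma V\leq\bigl(X\land(\eps\lor\Sigma V)\bigr)\Sigma\leq\bigl(\eps\lor(\Sigma V\land V\Sigma)\bigr)\Sigma\leq V\Sigma\enspace.$$
This proves $\Sigma V\leq V\Sigma$. Hence $\eps\lor\Sigma V\leq V$, and $\true\leq V$ by \rn{PARK}.

Finally let $B=\Box W$. Then $\eps\lor(\Sigma B\land B\Sigma)\leq\eps\lor\Sigma B\leq W$. Folding $B$ gives $\eps\lor(\Sigma B\land B\Sigma)\leq B$. By \rn{PARK}, $V\leq B\leq W$.\qed
\end{proof}

\begin{theorem}[Synchronization]\label{th:sync}
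Let $H$ be hereditary. For $k$ in a finite set, suppose that under $\xi$
$$\Phi_k\equiv_H C_k\lor\textstyle\bigvee_a a\,\Phi_{k,a}\qquad\text{and}\qquad\Psi_k\equiv_H C_k\lor\bigvee_a a\,\Psi_{k,a}\enspace.$$
Suppose also that, under every extension of $\xi$ and for every hereditary $K$,
$$\Phi_k\equiv_K\Psi_k\text{ for all }k\qquad\text{implies}\qquad\Phi_{k,a}\equiv_K\Psi_{k,a}\text{ for all }k,a\enspace.$$
Then $\Phi_k\equiv_H\Psi_k$ under $\xi$ for all $k$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:multi} to $W$ and all pairs $(H\land\Phi_k,\Psi_k)$ and $(H\land\Psi_k,\Phi_k)$. This suffices, since $\true\leq W$. Suppose that $Z$ meets all of them. The formula $K=H\land\Box Z$ is hereditary and $K\leq Z\land H$. So $\Phi_k\equiv_K\Psi_k$ for all $k$, and therefore $\Phi_{k,a}\equiv_K\Psi_{k,a}$. Put $Z'=\eps\lor\Sigma\,\Box Z$. By \rn{STEP} and because $H$ is hereditary,
$$Z'\land H\land a\Phi_{k,a}\leq H\land a(\Box Z\land\Phi_{k,a})\leq a(K\land\Phi_{k,a})\leq a\Psi_{k,a}\enspace.$$
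Hence $Z'\land H\land\Phi_k\leq H\land(C_k\lor\bigvee_a a\Psi_{k,a})\leq\Psi_k$. The same holds with $\Phi$ and $\Psi$ exchanged, so $Z'$ meets all pairs.\qed
\end{proof}

Call $G$ \emph{productive} if $G\equiv\bigvee_a aG_a$ for some formulas $G_a$. The formulas $\false$, $a$ and $\Phi_A^i$ are productive, and so are their disjunctions.

\begin{corollary}[Unique Solutions]\label{cor:unique}
Let $H$ be hereditary and all $G_{kl}$ productive. If $(\Phi_k)$ and $(\Psi_k)$ both solve the finite system $Y_k\equiv_H C_k\lor\bigvee_l G_{kl}Y_l$, then $\Phi_k\equiv_H\Psi_k$ for all $k$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:sync} with $\Phi_{k,a}=\bigvee_l(G_{kl})_a\Phi_l$ and $\Psi_{k,a}=\bigvee_l(G_{kl})_a\Psi_l$. Its second hypothesis holds because $\equiv_K$ is a congruence.\qed
\end{proof}

\subsection{Equivalence of Programs}

For an infinite term $E$, read \eqref{eq:term} as a system with one unknown for each subterm of $E$, and let $\stf_x(E)$ be the component for $E$ of its solution. By Corollary~\ref{cor:unique}, the component for a subterm $F$ is $\equiv\stf_x(F)$. So \eqref{eq:term} holds up to $\equiv$ for all terms.

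\begin{lemma}[Substitution and Expansion]\label{lem:stf}
\begin{enumerate}
\item $\stf_x(E\sigma)\equiv\bigvee_y\stf_y(E)\,\stf_x(y\sigma)$, where $y$ ranges over any finite set containing the variables of $E$. In particular, $\stf_x(E)\equiv\false$ if $x$ does not occur in $E$.
\item If $E$ is not a variable, then $\stf_x(E)\equiv\bigvee_a a\,\stf_x(\partial_aE)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $E$ range over the subterms of the given term. Both sides solve the system $Y_y\equiv\stf_x(y\sigma)$, $Y_{A(F_1,\dots,F_m)}\equiv\bigvee_i\Phi_A^iY_{F_i}$, so Corollary~\ref{cor:unique} applies. (2)~Expand by \eqref{eq:term} and \eqref{eq:proc}, and apply (1) to the terms $\partial_aA(\vec x)$.\qed
\end{proof}

\begin{definition}[Self-Proving Set]\label{def:cl}
For a set $P$ of pairs of terms, $\Cl(P)$ is the least equivalence relation $\approx$ on terms such that
\begin{itemize}
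\item[(I)] if $(E,F)\in P$, then $E\sigma\approx F\sigma$;
\item[(C)] if $y\sigma\approx y\tau$ for all variables $y$ of $E$, then $E\sigma\approx E\tau$;
\item[(U)] if $G$ is not a variable, $T\approx G[T/y]$ and $U\approx G[U/y]$, then $T\approx U$.
\end{itemize}
For $P\subseteq{\sim}$, let $D(P)$ consist of $P$ and all defined pairs $(\partial_aE,\partial_aF)$ with $(E,F)\in P$. We call $P$ \emph{self-proving} if $D(P)\subseteq\Cl(P)$.
\end{definition}

\begin{example}
Let $A(x)\xrightarrow{a}A(A(x))$, $A(x)\xrightarrow{b}x$, $B(x)\xrightarrow{a}B(A(x))$ and $B(x)\xrightarrow{b}A(x)$. The set $\{(B(x),A(A(x)))\}$ is self-proving. The $a$-derivative of the pair is its own instance under $x\mapsto A(x)$, and the $b$-derivative has equal sides.
\end{example}

\begin{theorem}[Finite Self-Proving Sets, after \cite{Sen,Jancar}]\label{th:basis}
If $E\sim F$, then $(E,F)$ belongs to a finite self-proving set.
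\end{theorem}

\noindent A proof is given in Appendix~\ref{app:basis}.

\begin{lemma}[Replaying the Closure]\label{lem:replay}
Let $K$ be hereditary, and let $E\approx F$ mean that $\stf_x(E)\equiv_K\stf_x(F)$ for all $x$. If $P\subseteq{\approx}$, then $\Cl(P)\subseteq{\approx}$.
\end{lemma}

\begin{proof}
Clauses (I) and (C) follow from Lemma~\ref{lem:stf}(1), since $\equiv_K$ is a congruence. For (U), the same lemma gives $\stf_x(G[T/y])\equiv C\lor\stf_y(G)\,\stf_x(T)$, where $C$ does not depend on $T$. By Lemma~\ref{lem:stf}(2), $\stf_y(G)$ is productive. So $\stf_x(T)$ and $\stf_x(U)$ both solve $Y\equiv_K C\lor\stf_y(G)Y$, and Corollary~\ref{cor:unique} applies.\qed
\end{proof}

\begin{theorem}[Completeness for Equivalence]\label{th:complete}
Let $E$ and $F$ be deterministic pushdown programs. If $\stf_x(E)$ and $\stf_x(F)$ have the same traces in all interpretations, that is, if $L_x(E)=L_x(F)$, then $\stf_x(E)\both\stf_x(F)$ is derivable.
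\end{theorem}

\begin{proof}
Replace all exits other than $x$ by $\Omega$. By Lemma~\ref{lem:stf}(1) this preserves both formulas up to $\equiv$, so we may assume $E\sim F$. Let $P$ be a finite self-proving set containing $(E,F)$. Apply Theorem~\ref{th:sync} with $H=\true$ to the pairs $(\stf_y(T),\stf_y(U))$, where $(T,U)\in P$ is a pair of non-variables and $y$ occurs in $P$. For the remaining pairs of $P$ and the remaining $y$, the two formulas are trivially equivalent. Lemma~\ref{lem:stf}(2) provides the expansions, with $C_k=\false$. The second hypothesis follows from Lemma~\ref{lem:replay} and $D(P)\subseteq\Cl(P)$.\qed
\end{proof}

The restriction to equivalence is necessary. The inclusion $L_x(E)\subseteq L_x(F)$ is undecidable even for procedures of arity at most one \cite{Friedman}, and its failure is semi-decidable. So no sound calculus with a recursively enumerable set of theorems derives all valid implications between programs.

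\subsection{Regular Side Conditions}

A deterministic finite automaton with transition function $\delta$ has formulas $T_q$, one for each state, that solve $T_q\equiv o_q\lor\bigvee_a a\,T_{\delta(q,a)}$. Here $o_q$ is $\eps$ if $q$ is final and $\false$ otherwise. We call each $T_q$ an \emph{automaton formula}.

\begin{theorem}[Completeness Modulo Regular Sets]\label{th:regular}
Let $E,F$ be deterministic pushdown programs.
\begin{enumerate}
\item If $T$ is an automaton formula and $L_x(E)\cup L(T)=L_x(F)\cup L(T)$, then $\stf_x(E)\lor T\both\stf_x(F)\lor T$ is derivable. In particular, every valid sequent $\stf_x(E)\vdash T$ is derivable.
\item Let $\xi$ consist of assumptions of the form $ab\sqsubseteq\false$. If $L_x(E)$ and $L_x(F)$ agree on the words that contain none of these factors $ab$, then $\stf_x(E)\both\stf_x(F)$ is derivable under $\xi$.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Appendix~\ref{app:regular}.

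\begin{example}\label{ex:rec}
Take two \texttt{Rec} programs \cite{GH}, with tests read as arbitrary predicates and assignments as arbitrary relations. Let a step record the values of the tests in its two states, and which of $\mathit{Id}$ and the assignment relations contain it. Steps in $\mathit{Id}$ leave the tests unchanged. Sequential composition becomes nesting of terms, and every other statement becomes a unary procedure. Assignments and \textbf{skip} return after one step of the right kind. Conditionals and calls pass, after one $\mathit{Id}$ step, to the selected branch or to the body.

Let $\xi$ exclude $ab$ if $a$ and $b$ disagree on the tests in their common state, or if they are different steps in $\mathit{Id}$. These assumptions always hold. Every other word is spelled in some interpretation: use a new state for each step outside $\mathit{Id}$. So if the programs have the same traces however tests and assignments are interpreted, Theorem~\ref{th:regular}(2) derives their equivalence.
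\end{example}

\section{The Need for Conjunction}
\label{sec:conj}

The sequents in Theorem~\ref{th:complete} contain no conjunction. One might expect that suitable cut formulas and realignment rules remove it from their derivations as well. We show that they do not.

\begin{figure}[t]
\begin{gather*}
\rn{UFP}\ \frac{\Phi\vdash\Theta[\Phi/X]}{\Phi\vdash\mu X.\Theta}\ \ X\text{ guarded in }\Theta\qquad\qquad
\rn{STAR}\ \frac{\Phi\Psi\vdash\Psi}{\Phi^*\Psi\vdash\Psi}\quad\frac{\Psi\Phi\vdash\Psi}{\Psi\Phi^*\vdash\Psi}\\[5pt]
\rn{SYNC}\ \ \mu X.\Phi\vdash\mu X.\Psi\qquad\Phi,\Psi\text{ over one relation},\ L(\mu X.\Phi)\subseteq L(\mu X.\Psi)
\end{gather*}
\caption{Realignment rules}
\label{fig:extra}
\end{figure}

\paragraph{Realignment Rules (Figure~\ref{fig:extra}).}
We call $X$ \emph{guarded} if each of its free occurrences lies in a subformula $a\Theta'$ or $\Theta'a$. Rule \rn{UFP} is sound by induction on the length of traces, and with \rn{PARK} it makes guarded fixed points unique. In \rn{STAR}, $\Phi^*$ is either $\mu X.(\eps\lor\Phi X)$ or $\mu X.(\eps\lor X\Phi)$, so left and right recursion can be exchanged. Rule \rn{SYNC} is the synchronization rule of \cite{HH}. In it, $\Phi$ and $\Psi$ are built by disjunction and chop from $X$ and one relation $R$, which is a disjunction of steps. The lengthening rules of \cite{HH} follow from \rn{PARK}.\footnote{Let $f(Z)=\Phi[Z/X]$ and $M=\mu X.f^n(X)$, where $n\geq1$. Both $\mu X.\Phi$ and $f(M)$ are fixed points of $f^n$. So $M\leq\mu X.\Phi$ and $M\leq f(M)\leq\dots\leq f^n(M)\equiv M$, which gives $\mu X.\Phi\leq M$.}

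\begin{definition}[Conjunction-Free Derivation]
A \emph{conjunction-free derivation} uses \rn{FPI} and the rules of Figures~\ref{fig:base} and~\ref{fig:extra}, and none of its formulas contains $\land$.
\end{definition}

\begin{theorem}[Incompleteness Without Conjunction]\label{th:incomplete}
Let $\Psi_{de}$ be any closed conjunction-free formulas with $L(\Psi_{de})=L_{de}$, the languages of Example~\ref{ex:monitor}. The valid sequent
$$\Psi_{10}\lor\Psi_{11}\vdash\Psi_{00}\lor\Psi_{01}$$
has no conjunction-free derivation.
\end{theorem}

The sequent $\stf_x(\Mon_1(x,x))\vdash\stf_x(\Mon_0(x,x))$ has this form, and it is derivable by Theorem~\ref{th:complete}. So conjunction is not conservative, even for equivalences of deterministic programs.

The proof is in Appendix~\ref{app:conj}, and its idea is as follows. A context-free parse tree cannot enforce both tests on a long block. A parse tree for the succedent must enforce, on each block, the test that the monitor applies there. That test depends on the outcomes of all earlier blocks, so an adversary can force the blocks to be treated one after another. A conjunction-free derivation, however, transforms parse trees of balanced documents of height $h$ in a number of rounds polynomial in $h$. This is too few for $2^h$ blocks.

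\section{Related Work}
\label{sec:related}

Heidler \& H\"ahnle \cite{HH} give the calculus from which we take the shape of sequents, the induction rule and the synchronization problem. They treat first-order data and contracts, which we do not. Our calculus adds $\eps$, unrestricted cut, trace invariants and the rules \rn{STEP} and \rn{INV}. We make no completeness claim for their original rules.

S\'enizergues \cite{Sen} proves decidability for deterministic pushdown automata by means of complete formal systems. Stirling \cite{Stirling} and Jan\v{c}ar \cite{Jancar} simplify the proof, and self-proving relations go back to Courcelle \cite{Courcelle}. H\"uttel \& Stirling \cite{HS} give a complete equational theory for normed context-free processes. In these systems, the right to reuse a goal after a step is part of the notion of proof. In Theorem~\ref{th:sync} it is \emph{derived} from induction on least fixed points, in a logic without negation or implication. The resulting principle resembles L\"ob induction in step-indexed logics \cite{AMRV}.

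De Bakker \cite{deBakker} proves completeness of Scott induction for regular procedures. Lei\ss{} \cite{Leiss} and \'Esik \& Lei\ss{} \cite{EL} study semirings with Park's rule, and Lei\ss{} asks for natural valid equations beyond his axioms. Grathwohl et al.\ \cite{GHK} answer with a complete infinitary axiomatization, and Das \& De \cite{DasDe} give complete non-wellfounded proofs. Incompleteness of the finitary systems for \emph{all} context-free equations follows from undecidability. Theorem~\ref{th:incomplete} gives an explicit failure within a decidable class.

Okhotin \cite{Okhotin} introduces conjunctive grammars, which is what trace formulas are when read over words. Here they serve as intermediate formulas in proofs about context-free languages. Appendix~\ref{app:conj} uses the fact that a grammar for well-bracketed words has nonterminals of bounded imbalance, which goes back to Knuth \cite{Knuth}.

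\section{Conclusion}
\label{sec:conclusion}

For equivalence of deterministic recursive programs over uninterpreted steps, the synchronization problem has a complete solution inside the trace logic. Fixed point induction with trace invariants derives every valid equivalence, and it needs no rule with a language-theoretic side condition. The solution depends on formulas that are not programs: without conjunction, neither context-free cut formulas nor the realignment rules of Figure~\ref{fig:extra} suffice.

We have not bounded the size of derivations. We also do not know whether conjunction is needed \emph{inside} fixed points. Finally, Theorem~\ref{th:incomplete} does not cover full Scott induction, whose hypotheses are arbitrary systems of inclusions. We leave open whether that rule is complete for deterministic programs without conjunction.

\appendix

\section{Proof of Theorem~\ref{th:basis}}
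\label{app:basis}

The balancing strategy and the elimination of variables are those of \cite{Jancar}. We use an ascending chain of congruences in place of equivalence levels, so that the argument yields a self-proving set directly.

\subsection{The Chain of Congruences}

\begin{lemma}[Derivatives of the Closure]\label{lem:der}
If $P\subseteq{\sim}$, then $\Cl(P)\subseteq{\sim}$ and $D(\Cl(P))\subseteq\Cl(D(P))$.
\end{lemma}

\begin{proof}
By \eqref{eq:lang}, the relation $\sim$ satisfies (I) and (C). It satisfies (U) by Arden's lemma, since $L_y(G)$ does not contain the empty word. So a pair in $\Cl(P)$ consists either of two non-variables or of the same variable twice.

The second claim follows by induction on the generation of a pair. The equivalence laws are immediate. In (I), either $E=F$ is a variable and the sides are equal, or the derivative is an instance of a pair in $D(P)$. In (C), either $E$ is a variable and the induction hypothesis applies, or the derivative $((\partial_aE)\sigma,(\partial_aE)\tau)$ follows by (C). In (U), the induction hypothesis and (C), applied to $(T,U)$, relate $\partial_aT$, $(\partial_aG)[T/y]$, $(\partial_aG)[U/y]$ and $\partial_aU$ in turn.\qed
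\end{proof}

For a finite $B\subseteq{\sim}$, put $R_k=\Cl(D^k(B))$. Then $R_0\subseteq R_1\subseteq\dots\subseteq{\sim}$ and $D(R_k)\subseteq R_{k+1}$. A pair is \emph{new at time} $k\geq1$ if it lies in $R_k\setminus R_{k-1}$. A pair is new at no more than one time. A pair that is new at $k$ consists of non-variables, and it stays new at $k$ if its sides are replaced by $R_{k-1}$-equivalent terms.

\begin{definition}[$(n,g)$-Sequence]
An \emph{$(n,g)$-sequence} for $B$ consists of a substitution $\sigma$, times $k_1<k_2<\cdots$, and terms $E_j,F_j$ of size at most $g(j)$ over $x_1,\dots,x_n$, such that $(E_j\sigma,F_j\sigma)$ is new at $k_j$ for every $j\geq1$.
\end{definition}

\begin{lemma}[Elimination of Variables]\label{lem:elim}
For all $n$ and $g$ there is a finite $B_{n,g}\subseteq{\sim}$ such that no $B\supseteq B_{n,g}$ has an $(n,g)$-sequence.
\end{lemma}

\begin{proof}
We use induction on $n$. There are finitely many pairs of terms of size at most $g(1)$ over $x_1,\dots,x_n$. Put the equivalent ones into $B_{n,g}$. In an $(n,g)$-sequence we then have $E_1\not\sim F_1$, since otherwise $(E_1\sigma,F_1\sigma)\in R_0$. For $n=0$ this contradicts $R_{k_1}\subseteq{\sim}$.

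Let $n>0$. Take a shortest word $w$ that leads one of $E_1,F_1$ to some variable $x_i$ and does not lead the other to $x_i$. By minimality, the derivative $H\neq x_i$ of the other term by $w$ is defined. There are bounds $e$ on $|w|$ and $s$ on the size of $H$ that depend only on $n$, $g(1)$ and the table. We have $(x_i\sigma,H\sigma)\in R_{k_1+e}$.

Let $H'$ be the term without $x_i$ that satisfies $H'=H[H'/x_i]$. It is obtained by redirecting $x_i$ to the root in the graph of $H$, so its size is at most $s$. We claim that $(x_i\sigma,H'\sigma)\in R_{k_1+e}$. If $H$ is a variable, then $H'=H$. Otherwise apply (U) to $G=H\sigma'$, where $\sigma'$ sends $x_i$ to a fresh $y$ and agrees with $\sigma$ elsewhere. Indeed, $G[x_i\sigma/y]=H\sigma$ and $G[H'\sigma/y]=H'\sigma$.

For $j\geq e+2$ we have $k_j-1\geq k_1+e$. So by (C), the pair $(E_j[H'/x_i]\sigma,F_j[H'/x_i]\sigma)$ is new at $k_j$. After renaming variables, these pairs give an $(n-1,g')$-sequence with $g'(j)=g(j+e+1)+s$. It remains to add $B_{n-1,g'}$ to $B_{n,g}$.\qed
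\end{proof}

\subsection{Balancing}

Call argument $i$ of $A$ \emph{dead} if $L_{x_i}(A(\vec x))=\emptyset$. Let $B_0\subseteq{\sim}$ consist of the pairs $(A(\vec x),A(\vec x)[\Omega/x_i])$ for all dead arguments.

\begin{lemma}[Balancing]\label{lem:bal}
There are $n$ and $g$, depending only on the procedure table, with the following property. If $B\supseteq B_0$ and no $D^k(B)$ is self-proving, then $B$ has an $(n,g)$-sequence.
\end{lemma}

\begin{proof}
For each $k\geq1$, some derivative of a pair in $B$ by a word of length $k$ is new at $k$. By Lemma~\ref{lem:der}, the nonempty prefixes of this word have the same property. K\"onig's lemma gives a pair in $B$ and an infinite word $a_1a_2\cdots$ such that the derivative $(T^k,U^k)$ of the pair by $a_1\cdots a_k$ is new at $k$, for all $k\geq1$. A \emph{representative at time $k$} is a pair whose sides are $R_{k-1}$-equivalent to $T^k$ and $U^k$, respectively. It is new at $k$, and its $a_{k+1}$-derivative is a representative at time $k+1$.

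Fix a word $u_{A,i}\in L_{x_i}(A(\vec x))$ for each argument that is not dead. Let $M\geq1$ exceed the lengths of these words, and let $c$ bound the heights of all $\partial_vA(\vec x)$ with $|v|\leq M$. A term $A(\vec V)$ \emph{sinks} along a word if some prefix of the word leads $A(\vec x)$ to a variable $x_i$, and hence leads $A(\vec V)$ to $V_i$. A side of a representative \emph{stalls} at time $k$ if it does not sink along $a_{k+1}\cdots a_{k+M}$.

\paragraph{One balancing step.}
Suppose that the left side of a representative $(A(\vec V),W)$ stalls at time $k$. The right side is treated symmetrically. Let $v=a_{k+1}\cdots a_{k+M}$ and $G=\partial_vA(\vec x)$. Using $B_0$, we may assume that $V_i=\Omega$ for dead $i$. Put $V_i'=\Omega$ for these $i$, and $V_i'=\partial_{u_{A,i}}W$ for the others. Then $(V_i,V_i')\in R_{k+M-1}$. By (C),
$$\bigl(G[\vec V'/\vec x],\ \partial_vW\bigr)$$
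is a representative at time $k+M$. We call it the \emph{balanced pair} with \emph{pivot} $W$. A given pivot has only finitely many possible balanced pairs.

\paragraph{The strategy.}
Start at time $1$, take derivatives until a side stalls, and balance that side. Suppose that a balancing step has ended at time $t$. Continue from the balanced pair by taking derivatives. If the side just balanced stalls at a time in $[t,t+cM]$, balance it again at the first such time. Otherwise wait for the first time from $t+cM$ on at which some side stalls, and balance that side.

The waiting always ends. If neither side stalls from some time on, then each side is always a derivative, by at most $M$ letters, of a subterm of its value at that time. Only finitely many pairs would occur, although they are new at different times. So we get infinitely many pivots $W_1,W_2,\dots$

\paragraph{The path of pivots.}
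Put $\ell=M+cM$. In the first case of the strategy, $W_{j+1}$ is a derivative of $W_j$ by a nonempty word of length at most $\ell$. In the second case, the balanced side descends through $G$ and equals some $V_i'$ by time $t+cM$. This $V_i'$ is not $\Omega$, because $\Omega$ stalls. So at time $t+cM$, both sides are derivatives of $W_j$ by nonempty words of length at most $\ell$. From then on neither side stalls before the next balancing step.

In both cases a nonempty path of derivatives, the $j$-th \emph{segment}, leads from $W_j$ to $W_{j+1}$. Every term on it that lies at least $\ell$ letters after its start and at least $M$ letters before its end sinks along the next $M$ letters. This implies:
\begin{itemize}
\item[$(*)$] Let a final part $z$ of a segment start at $G'\theta$, where $G'$ has finite height at most $h$. If no prefix of $z$ leads $G'$ to a variable, then $|z|\leq\ell+M(h+\ell c+1)$.
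\end{itemize}
Indeed, after $\ell$ letters the derivative of $G'$ has height at most $h+\ell c$. From then on, as long as $M$ letters remain, it passes to an immediate subterm within $M$ letters.

Join the segments into one infinite path. Suppose that every term on it sinks along the rest of the path. Then subterms of $W_1$ are visited in infinitely many segments. In each of them, the last such visit does not sink along the rest of the segment. By $(*)$ with $h=1$, this rest has bounded length. So infinitely many pivots lie in a finite set, and a balanced pair repeats, which is impossible.

\paragraph{The sequence.}
Hence some term $A(\vec V)$ on the path never sinks. Renumber the pivots after it as $W_1,W_2,\dots$ Then $W_j=G_j[\vec V/\vec x]$, where $G_j$ is a derivative of $A(\vec x)$. By $(*)$ and induction on $j$, the height of $G_j$ is bounded by a function of $j$ that depends only on the table.

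Write $V_i=V_i^+\sigma$, where the $V_i^+$ arise by replacing each subterm occurrence at depth $M$, and each variable occurrence at smaller depth, by a variable of its own. The number $n$ of variables needed is bounded in terms of the table. Put $W_j^+=G_j[\vec V^+/\vec x]$, so that $W_j=W_j^+\sigma$. One letter lowers the least depth of a variable by at most one. So if fewer than $M$ letters lead $W_j^+$ to a variable, they also lead $W_j$ to a variable. It follows that $\partial_uW_j=(\partial_uW_j^+)\sigma$ whenever $|u|\leq M$ and $\partial_uW_j$ is defined.

The balanced pair with pivot $W_j$ is therefore $(E_j\sigma,F_j\sigma)$, where $(E_j,F_j)$ is built in the same way from $W_j^+$. The sizes of $E_j$ and $F_j$ are bounded by a function $g(j)$ that depends only on the table.\qed
\end{proof}

To prove Theorem~\ref{th:basis}, take $n,g$ from Lemma~\ref{lem:bal} and let $B=\{(E,F)\}\cup B_0\cup B_{n,g}$. By Lemmas~\ref{lem:elim} and~\ref{lem:bal}, one of the finite sets $D^k(B)$ is self-proving.\qed

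\section{Proof of Theorem~\ref{th:regular}}
\label{app:regular}

(1) Let the automaton have state set $Q$, and let $T=T_{q_0}$. For each procedure $A$ of arity $m$ and each $p\in Q$, add a procedure $A_p$ with argument positions $(i,q)$, where $1\leq i\leq m$ and $q\in Q$. For each variable $y$ take new variables $y_q$. Define the program $G^p$ and the new rules by
$$y^p=y_p,\qquad A(G_1,\dots,G_m)^p=A_p\bigl((G_i^q)_{i,q}\bigr),\qquad A(\vec x)^p\xrightarrow{a}(\partial_aA(\vec x))^{\delta(p,a)}\enspace.$$
Then $L_{x_q}(G^p)=\{w\in L_x(G)\mid\delta(p,w)=q\}$. Substituting $x$ for all $x_q$ in $E^{q_0}$ gives a program whose language at $x$ is $L_x(E)$. So Theorem~\ref{th:complete} and Lemma~\ref{lem:stf}(1) give
$$\stf_x(E)\equiv\textstyle\bigvee_q\stf_{x_q}(E^{q_0})\enspace,$$
and likewise for $F$. For non-final $q$, the disjuncts for $E$ and $F$ have the same language, so Theorem~\ref{th:complete} applies to them. For final $q$ we have $\eps\leq T_q$. It therefore suffices to prove the following for $K=\true$ and all programs $G$ over the original table:
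\begin{equation}\label{eq:reg}
K\land\stf_{y_q}(G^p)\,T_q\leq T_p\enspace.
\end{equation}

Let $K$ be hereditary, and suppose that $K\land\Phi_{A_p}^{i,q}T_q\leq T_p$ for all $A,p,i,q$. Then \eqref{eq:reg} follows by induction on $G$. It is trivial for variables, and the inductive step is
$$K\land\Phi_{A_p}^{i,r}\,\stf_{y_q}(G_i^r)\,T_q\leq K\land\Phi_{A_p}^{i,r}\,T_r\leq T_p\enspace.$$
Now apply Theorem~\ref{th:sync} with $H=\true$ to the pairs $(\Phi_{A_p}^{i,q}T_q\lor T_p,\ T_p)$, with $C_k=o_p$. That these pairs are related by $\equiv_K$ is the supposition above. That their $a$-components are related is an instance of \eqref{eq:reg}, for $G=\partial_aA(\vec x)$ and the state $\delta(p,a)$. Hence the supposition, and with it \eqref{eq:reg}, holds for $K=\true$. The last claim of (1) is the case $F=\Omega$.

(2) Use the automaton that accepts the words with an excluded factor. It has an initial state, one state for each last letter, and an accepting sink. Under $\xi$, the formulas $aT_a$ solve the system $Y_a\equiv\bigvee_b aY_b$, where $b$ ranges over the letters such that $ab$ is not excluded. So does the family that is constantly $\false$. By Corollary~\ref{cor:unique}, $T\equiv\bigvee_a aT_a\equiv\false$ under $\xi$. Now apply (1).\qed

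\section{Proof of Theorem~\ref{th:incomplete}}
\label{app:conj}

Suppose that $\pi$ is a conjunction-free derivation of the sequent. Going up from the root, substitute for the variable $X$ of each \rn{FPI} its bound $\Psi$, and $\false$ for all other free variables. This turns \rn{HYP} into \rn{CLOSE} and \rn{FPI} into \rn{PARK}. So we may assume that $\pi$ uses \rn{PARK} in place of \rn{FPI} and \rn{HYP}, and that its sequents are closed and have no assumptions. Each of them is a true inclusion of languages.

Let $\mathcal F$ be the least set that contains the formulas of $\pi$, the immediate subformulas of its disjunctions and chops, and the unfoldings of its $\mu$-formulas. This is the Fischer--Ladner closure, which is finite. It forms a context-free grammar: a disjunction rewrites to either disjunct, a chop to its two arguments, and a $\mu$-formula to its unfolding. The nonterminal $\Phi$ generates $L(\Phi)$. \emph{Parse trees} refer to this grammar.

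\subsection{Pieces and Ranks}

The \emph{imbalance} of a word is its number of unmatched brackets, where the two kinds of brackets are not distinguished. A formula is \emph{tame} if the words of its language have bounded imbalance. Let $\kappa$ be a common bound for the tame members of $\mathcal F$. The formulas $\Psi_{de}$ are tame.

In a parse tree with a tame root, every label $\Phi$ is tame. Indeed, $uL(\Phi)v$ is contained in the language of the root for some words $u,v$, and deleting $u$ and $v$ raises the imbalance by at most $|uv|$.

A \emph{cell} is a document $\mathtt{(}^{2\kappa+1}\#z\#\mathtt{)}^{2\kappa+1}$ with a nonempty block $z$. Cells are the \emph{balanced documents} of height $0$. If $t,t'$ are balanced of height $h$, then $\mathtt{[}\,t\,t'\,\mathtt{]}$ is balanced of height $h+1$. The padding in a cell has the following effect.
\begin{itemize}
\item[(P)] Let $w_1w_2$ be a factor of a balanced document, where the cut between $w_1$ and $w_2$ is strictly inside a block. If both words have imbalance at most $2\kappa$, then $w_1w_2$ lies within the cell of that block.
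\end{itemize}
Otherwise one of the two words would contain $2\kappa+1$ unmatched brackets of the cell.

A \emph{piece} of a balanced document is an occurrence of a factor that has imbalance at most $\kappa$ and has no end strictly inside a block. It is \emph{large} if it contains at least two blocks. Its \emph{rank} is the greatest length of a strictly nested chain of nonempty pieces contained in it. Ranks do not depend on the contents of the blocks.

\begin{lemma}[Ranks Are Linear in the Height]\label{lem:rank}
In a balanced document of height $h$, every rank is at most $\rho(h)=(h+2\kappa+2)\,4^{\kappa+3}$.
\end{lemma}

\begin{proof}
Treat each block as one letter. The bracket pairs, with an extra root for the outside, form a tree. Assign each gap between letters, and both ends of the document, to the innermost node that encloses it. A node has at most two children and at most four gaps. For a piece, let $\nu$ be the innermost node that encloses it. Its imbalance is the sum of the distances from $\nu$ down to the nodes of its two ends. So, given $\nu$, there are at most $4\cdot2^{\kappa+1}$ choices for each end. The nodes $\nu$ of a chain of pieces lie on one branch, which has at most $h+2\kappa+2$ nodes.\qed
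\end{proof}

\subsection{Open Blocks}

For $\Phi\in\mathcal F$, a suffix $u$ of $\mathtt{(}^{2\kappa+1}\#$ and a prefix $v$ of $\#\mathtt{)}^{2\kappa+1}$, the language
$$L_{\Phi,u,v}=\{z\in0^*1^*c^*\mid uzv\in L(\Phi)\}$$
is context-free. Let $N\geq1$ be a pumping constant for all of these finitely many languages. The block $z_0=0^N1^Nc^N$ is called \emph{fresh}. It passes both tests.

If $z_0\in L_{\Phi,u,v}$, then $L_{\Phi,u,v}$ also contains a block that fails some test. To see this, apply the pumping lemma. If the pumped parts contain a $c$, then they contain no $0$, and pumping up violates test $0$. Otherwise pumping down violates test $0$ or test $1$.

Consider a parse tree of a piece, with a tame root. The \emph{carrier} of a fresh block in the piece is the lowest node whose yield contains the block. It is a chop that cuts the block, so by (P) its yield is $uz_0v$ with $u,v$ as above. Let $\Phi$ be its label. The block is \emph{$d$-open} if $L_{\Phi,u,v}$ contains a block that fails test $d$. We have shown:
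\begin{itemize}
\item[(O)] Every fresh block is $d$-open for some $d$. A $d$-open block can be replaced by one that fails test $d$, without leaving the language of the root.
\end{itemize}

We now let fresh blocks carry \emph{marks} $d\in\{0,1\}$. For a piece $w$ with marks and a tame $\Phi\in\mathcal F$, write $w\Vdash\Phi$ if $w$ has a parse tree with root $\Phi$ in which each block marked $d$ is $d$-open. Such a tree is a \emph{witness}. Openness depends only on the label and the yield of the carrier. For tame formulas in $\mathcal F$ this gives:
\begin{itemize}
\item[(W1)] $w\Vdash\Phi_1\lor\Phi_2$ iff $w\Vdash\Phi_1$ or $w\Vdash\Phi_2$. Also, $w\Vdash\mu X.\Theta$ iff $w\Vdash\Theta[\mu X.\Theta/X]$.
\item[(W2)] If $w_1\Vdash\Phi_1$ and $w_2\Vdash\Phi_2$ for adjacent pieces, then $w_1w_2\Vdash\Phi_1\Phi_2$. By (P), every witness of $w\Vdash\Phi_1\Phi_2$ for a large $w$ arises in this way.
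\end{itemize}

\subsection{Moving the Front}

\begin{definition}[Configurations and Moves]
A \emph{configuration} of height $h$ is a balanced document of height $h$ with a \emph{front} $p\in\{1,\dots,2^h+1\}$ such that
\begin{itemize}
\item the blocks before the $p$-th are unmarked, and all others are fresh and marked;
\item if $p\leq2^h$, the mark of the $p$-th block is the mode in which the monitor reaches that block when started in mode $0$.
\end{itemize}
A \emph{move} at a piece $w$ changes only contents and marks of blocks in $w$, and results in a configuration whose front is not smaller. Its \emph{cost} is the increase of the front. It moves $w$ \emph{into} $\Psi$ if the changed piece $w'$ satisfies $w'\Vdash\Psi$.
\end{definition}

Moves at pieces contained in $w$ compose to a move at $w$, and their costs add up. A move at a piece that does not contain the front block has cost $0$.

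\begin{lemma}[Small Pieces]\label{lem:small}
Let $\Phi,\Psi\in\mathcal F$ be tame with $L(\Phi)\subseteq L(\Psi)$. In any configuration, a piece $w\Vdash\Phi$ that is not large can be moved into $\Psi$ at cost at most $1$.
\end{lemma}

\begin{proof}
If $w$ does not contain the front block, take any parse tree of $w$ for $\Psi$, and adjust the mark, if there is one, by (O). Otherwise let $d$ be the mark of the front block. Let $e$ be the mark of the next block, or $e=d$ if there is none. If $e\neq d$, use (O) to replace the front block by one that fails test $d$, staying in $L(\Phi)$. In both cases, erase its mark. The monitor now leaves this block in mode $e$, so we have a configuration with the front increased by one. The changed piece is unmarked and lies in $L(\Psi)$.\qed
\end{proof}

For a fixed height $h$, write $\Phi\rightsquigarrow_n^s\Psi$ if, in every configuration of height $h$, every piece $w\Vdash\Phi$ of rank at most $n$ can be moved into $\Psi$ at cost at most $s$.

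Let $\Theta$ have at most $X$ free. A parse tree for $\Theta[\Phi/X]$ consists of a parse tree for $\Theta$, with $X$ treated as a leaf, and of parse trees for $\Phi$ attached at these leaves. We call the latter its \emph{$X$-subtrees}.

\begin{lemma}[Parallel Replacement]\label{lem:repl}
Let $\Theta[\Phi/X],\Theta[\Psi/X],\Phi,\Psi\in\mathcal F$ be tame. Let $L(\Phi)\subseteq L(\Psi)$ and $\Phi\rightsquigarrow_n^s\Psi$, where $s\geq1$. Suppose that $w\Vdash\Theta[\Phi/X]$ has a witness in which every piece that is the yield of an $X$-subtree has rank at most $n$. Then $w$ can be moved into $\Theta[\Psi/X]$ at cost at most $s$.
\end{lemma}

\begin{proof}
Replacing the $X$-subtrees by parse trees for $\Psi$ gives a parse tree with a tame root. So for every label $\Theta'$ of the tree for $\Theta$, the formula $\Theta'[\Psi/X]$ is a tame member of $\mathcal F$. We can thus use induction on the tree for $\Theta$.

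If $w$ is not large, use Lemma~\ref{lem:small}. If $\Theta=X$, use $\Phi\rightsquigarrow_n^s\Psi$. For disjunctions and fixed points, use (W1). For a chop, split $w=w_1w_2$ by (W2), and move \emph{first $w_2$ and then $w_1$}. If the front block is initially in $w_2$, it is never in $w_1$, so the second move has cost $0$. Otherwise the first move has cost $0$. The total cost is at most $s$, and (W2) concludes.\qed
\end{proof}

\begin{lemma}[Polynomial Cost]\label{lem:poly}
For every sequent $\Phi\vdash\Psi$ of $\pi$ with tame $\Psi$, there is a polynomial $r$ such that, for all $h$ and in every configuration of height $h$, every piece $w\Vdash\Phi$ can be moved into $\Psi$ at cost at most $r(h)$.
\end{lemma}

\begin{proof}
We use induction on $\pi$. The formula $\Phi$ is tame because $L(\Phi)\subseteq L(\Psi)$. We may assume that $L(\Phi)\neq\emptyset$, which disposes of \rn{FALSE} and \rn{ZERO}. Rule \rn{TRUE} and its mirror have no tame succedent. By Lemma~\ref{lem:small}, it suffices to treat large $w$.

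\smallskip\noindent(\rn{CLOSE}, $\lor\rn{R}$, \rn{UNF}, \rn{UNIT}, $\rn{CH-}{\lor}$, \rn{ASSOC}, and their mirrors). Here $w\Vdash\Psi$ holds already, by (W1) and (W2). For \rn{ASSOC}, neither of the two cuts is strictly inside a block, by (P). So all carriers lie in the three subtrees, which can be reassembled.

\smallskip\noindent(\rn{CUT}, $\lor\rn{L}$, \rn{CHOP}). The succedents of the premises are tame. For \rn{CHOP} this uses $L(\Psi)\neq\emptyset$. Apply the moves given by the premises, using (W1) or (W2), and add the polynomials.

\smallskip\noindent(\rn{SYNC}). There is no large $w\Vdash\Phi$. If the relation $R$ contains no bracket, then neither does $w$. If it contains a bracket $\beta$, then $\beta^{|w|}\in L(\Phi)$, so $|w|\leq\kappa$.

\smallskip\noindent(\rn{PARK}). Let $\Phi=\mu X.\Theta$, and let $r$ be the polynomial of the premise $\Theta[\Psi/X]\vdash\Psi$. We show $\Phi\rightsquigarrow_n^{1+nr(h)}\Psi$ by induction on $n$. Lemma~\ref{lem:small} covers $n=0$. For $n>0$, take a smallest witness of $w\Vdash\Phi$. Below its root is a witness of $w\Vdash\Theta[\Phi/X]$. Each of its $X$-subtrees has a yield shorter than $w$, since it would otherwise be a smaller witness. So those yields that are pieces have rank at most $n-1$. Lemma~\ref{lem:repl} moves $w$ into $\Theta[\Psi/X]$ at cost at most $1+(n-1)r(h)$, and the premise then moves it into $\Psi$. By Lemma~\ref{lem:rank}, the polynomial $1+\rho r$ works.

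\smallskip\noindent(\rn{UFP}). Let $\Psi=\mu X.\Theta$. The succedent of the premise is tame, because $L(\Theta[\Phi/X])\subseteq L(\Theta[\Psi/X])=L(\Psi)$. Let $r$ be its polynomial. Again we show $\Phi\rightsquigarrow_n^{1+nr(h)}\Psi$ by induction on $n$. First move $w$ into $\Theta[\Phi/X]$ by the premise. As $X$ is guarded, all $X$-subtrees have shorter yields than the changed piece. Lemma~\ref{lem:repl} and (W1) then move the piece into $\Psi$.

\smallskip\noindent(\rn{STAR}). Let $\Phi=\Theta^*\Psi$. The other rule is symmetric. A witness gives $w=w_1\cdots w_nw_0$, with subtrees for $\Theta$ over $w_1,\dots,w_n$ and a subtree for $\Psi$ over $w_0$. At each cut, the part on the left is in $L(\Theta^*)$ and the part on the right is in $L(\Psi)$. Both formulas are tame, so by (P) no cut is strictly inside a block. Hence $w_i\Vdash\Theta$ for $i\geq1$, and $w_0\Vdash\Psi$. Drop the empty $w_i$ with $i\geq1$. The suffixes $w_i\cdots w_nw_0$ then form a strictly nested chain of pieces, so $n\leq\rho(h)$. Apply (W2) and the premise $n$ times, from right to left.\qed
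\end{proof}

\subsection{End of the Proof}

Let $r$ be the polynomial of the last sequent of $\pi$, and choose $h$ with $r(h)<2^h$. Let $t$ be the balanced document of height $h$ whose blocks are all fresh. Then $t\in L_{11}$. Take a parse tree of $t$ for $\Psi_{11}$, and mark each block with some $d$ for which it is $d$-open.

The first block is not $1$-open. Otherwise (O) would give a document in $L_{11}$ on which the monitor, started in mode $1$, switches exactly once. So the first mark is $0$, and we have a configuration with front $1$ such that $t\Vdash\Psi_{10}\lor\Psi_{11}$.

Lemma~\ref{lem:poly} gives a configuration $t'\Vdash\Psi_{0e}$, for some $e$, with front $p\leq1+r(h)\leq2^h$. Started in mode $0$, the monitor reaches the $p$-th block of $t'$ in the mode $d$ with which that block is marked. All blocks from there on are fresh, so $e=d$. The $p$-th block is $d$-open. By (O), we can replace it by one that fails test $d$ and remain in $L_{0d}$. But on the resulting document the monitor ends in mode $1-d$. This is a contradiction.\qed

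\end{document}
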